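\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Rmn}{\Rbb^{m\times n}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Nhat}{\widehat{N}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\cbar}{\overline{c}}
\newcommand{\pperp}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\set}[2]{\left\{#1\,\middle|\,#2\right\}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A short route to prox-regularity of rank constraint sets\\
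and its implications for algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Luke's results on the set of matrices of rank at most $s$: the formula
for its normal cone, its prox-regularity at points of rank $s$, and local linear convergence of
inexact alternating projections between it and an arbitrary closed set. The geometry follows
from two facts: the set is a union of linear subspaces, and every matrix satisfies $yy^+y=y$.
We need no formula for the projection, no manifold structure and no tangent cones. Two of the
original statements require correction. The normal cone formula is proved in its now standard
form. The faster rate claimed for two prox-regular sets fails under unrestricted extrapolation,
as a $4\times4$ example shows, and is proved under an explicit bound on the extrapolation.
\end{abstract}

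\section{Introduction}
Algorithms that impose a rank constraint directly are governed, near a solution, by the
geometry of
\[
S:=\set{y\in\Rmn}{\rank(y)\le s},\qquad 0\le s\le r:=\min\{m,n\}.
\]
The central result of Luke's note \cite{Luke13} is a formula for the normal cone to $S$. It
leads there to prox-regularity of $S$ at matrices of rank $s$, and from that to a convergence
theorem for inexact alternating projections. Our aim is to prove all three results with as
little machinery as possible.

The proofs in \cite{Luke13} describe the projection onto $S$ by truncated singular value
decompositions, analyze ties among singular values, and pass to limits of singular vectors.
Hosseini, Luke and Uschmajew \cite[Theorem 3.1]{HLU19} gave a simplified proof of the normal
cone formula, the simplest known to us. It takes limits of regular normals, which are obtained
from the tangent spaces of the fixed rank manifolds and the tangent cone to $S$ (see
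\cite{SU15,OMAU25}). Prox-regularity was first deduced from the manifold structure by Lewis and
Malick \cite{LewisMalick08}. Thus both routes to the normal cone begin with a separate
theorem about $S$: either the Eckart--Young theorem with its case of equality, or the description
of $S$ by manifolds and their tangents.

In Section \ref{s:geometry} we dispense with both. A regular normal $v$ at $x$ is orthogonal to
every linear subspace of $S$ through $x$, and this gives all the conditions in the formula,
among them $x^Tv=0$ and $xv^T=0$. Conversely, these two equations imply
\begin{equation}\label{e:identity}
\ip{v}{y-x}=\ip{v}{(y-x)\,y^+(y-x)}\qquad\text{for every }y\in\Rmn,
\end{equation}
where $y^+$ is the pseudoinverse. The right side is of second order in $y-x$. This identity
shows that $v$ is normal, that the projection is locally unique, and that $S$ satisfies the
estimate needed in the convergence proof.

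Several ingredients are borrowed. For matrices of equal rank, the inequality we draw from
\eqref{e:identity} appears in Wei, Cai, Chan and Leung \cite[Lemma 4.1]{WCCL16}, where it is
derived from a perturbation bound for singular subspaces. The identity itself is a
coordinate-free relative of the familiar Schur complement relation $D=CA^{-1}B$ among the blocks
of a low rank matrix. The passage from rank $s$ to lower rank follows \cite{Luke13,HLU19}. The
convergence theorem is deduced in \cite{Luke13} from \cite[Theorem 4.4]{Luke12}. We prove it
directly in Section \ref{s:algorithms}, by a condensed form of the angle argument of Lewis, Luke
and Malick \cite[Theorem 6.1]{LLM09} and \cite[Lemma 4.2]{Luke12}.

Our statements differ from those of \cite{Luke13} in two places, and in both the printed version
is false. First, the normal cone formula needs orthogonality of the row spaces and of the column
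spaces, as in \cite{HLU19}; see Remark \ref{r:printed}. Second, the convergence theorem has a
supplement asserting a faster rate when both sets are prox-regular. This needs a bound on the
extrapolation; see Example \ref{x:counter}. The bound holds automatically for the affine and
Fourier magnitude constraints discussed in \cite{Luke13}. The principal assertion of that
theorem, for an arbitrary closed set, is proved exactly as stated.

\section{Notation}\label{s:notation}
We equip $\Rmn$ with the inner product $\ip{v}{x}:=\Tr(v^Tx)$ and its norm $\|\cdot\|$. The
closed ball of radius $\rho$ about $x$ is $\Ball(x,\rho)$. The angle between nonzero $u$ and $v$
is $\angle(u,v)\in[0,\pi]$; it obeys the triangle inequality. We write
\[
x\pperp v\quad\text{if}\quad x^Tv=0\ \text{ and }\ xv^T=0,
\]
that is, if $x$ and $v$ have orthogonal column spaces and orthogonal row spaces.

From matrix analysis we use three textbook facts. The Moore--Penrose inverse satisfies
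$yy^+y=y$. If $\rank(y)=s\ge1$, the operator norm of $y^+$ is $1/\sigma_s(y)$, where $\sigma_s$
is the $s$-th largest singular value. Finally, $|\sigma_s(x)-\sigma_s(y)|\le\|x-y\|$.

For a nonempty closed set $\Omega$, let $d_\Omega(z)$ be the distance from $z$ to $\Omega$ and
$P_\Omega(z)$ the set of points of $\Omega$ nearest to $z$.

\begin{defn}[normal cones]
A vector $v$ is a \emph{regular normal} to $\Omega$ at $x\in\Omega$, written
$v\in\Nhat_\Omega(x)$, if $\ip{v}{y-x}\le o(\|y-x\|)$ as $y\to x$ in $\Omega$. The \emph{normal
cone} $N_\Omega(\xbar)$ consists of all limits of vectors $v^k\in\Nhat_\Omega(x^k)$ with
$x^k\to\xbar$ in $\Omega$. A vector $v$ is a \emph{proximal normal}, written
$v\in N^P_\Omega(x)$, if $x\in P_\Omega(x+tv)$ for some $t>0$.
\end{defn}

These are the definitions of \cite[Chapter 6]{VA}. The graph of $N_\Omega$ is closed, being the
closure of the graph of $\Nhat_\Omega$. Proximal normals are regular because
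\begin{equation}\label{e:square}
\|x+v-y\|^2-\|v\|^2=\|y-x\|^2-2\ip{v}{y-x}.
\end{equation}

\begin{defn}[strong regularity]
Closed sets $\Omega_1,\Omega_2$ have \emph{strongly regular intersection} at a common point
$\xbar$ if
\[
\cbar:=\sup\set{\ip{u}{-v}}{u\in N_{\Omega_1}(\xbar),\ v\in N_{\Omega_2}(\xbar),\
\|u\|\le1,\ \|v\|\le1}<1.
\]
The \emph{angle} of the intersection is $\overline\theta:=\arccos\cbar$.
\end{defn}

\begin{defn}[prox-regularity]
A closed set $\Omega$ is \emph{prox-regular} at $\xbar\in\Omega$ if $P_\Omega(z)$ is a singleton
for all $z$ near $\xbar$.
\end{defn}

By \cite[Proposition 1.2 and Theorem 1.3]{PRT00}, in a Euclidean space this is equivalent to the
existence of $K,\rho>0$ such that
\begin{equation}\label{e:quadratic}
\ip{v}{y-x}\le K\|v\|\,\|y-x\|^2
\quad\text{for all }x,y\in\Omega\cap\Ball(\xbar,\rho),\ v\in N_\Omega(x).
\end{equation}
We use the equivalence only to restate the hypothesis on the second set in Theorem
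\ref{t:convergence}(ii). For $S$ both properties are proved directly.

\section{Properties of rank constraint sets}\label{s:geometry}
The set $S$ is closed, since it is defined by the vanishing of minors. Our first lemma gives
necessary conditions for normality, and our second shows that they are sufficient.

\begin{lemma}[subspaces of $S$]\label{t:necessary}
Let $x\in S$ and $v\in\Nhat_S(x)$. Then $x\pperp v$ and $\rank(v)\le r-s$. If $\rank(x)<s$, then
$v=0$.
\end{lemma}
\begin{proof}
Let $E\subset\Rbb^m$ be any $s$-dimensional subspace containing $\range(x)$. The matrices with
all columns in $E$ form a linear subspace that contains $x$ and lies in $S$. Hence $v$ is
orthogonal to it, which means that the columns of $v$ lie in $E^\perp$. Thus $x^Tv=0$ and
$\rank(v)\le m-s$. The same argument for rows gives $xv^T=0$ and $\rank(v)\le n-s$. If
$\rank(x)<s$, then $E$ can be chosen to contain any given column of $v$, so that column is zero.
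\end{proof}

\begin{lemma}[a second order estimate]\label{t:sufficient}
Let $\rank(\xbar)=s$ and $\delta:=\sigma_s(\xbar)/2$, with $\delta:=1$ if $s=0$. Let $x\in S$
and $x\pperp v$.
\begin{enumerate}[(i)]
\item For all $y\in S\cap\Ball(\xbar,\delta)$ we have
$\ip{v}{y-x}\le\delta^{-1}\|v\|\,\|y-x\|^2$.
\item If $\|v\|<\delta/2$ and $\|x+v-\xbar\|<\delta/2$, then $P_S(x+v)=\{x\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $x\pperp v$, the matrix $v$ is orthogonal to every product that begins or ends with
$x$. Expanding, we obtain \eqref{e:identity}:
\[
\ip{v}{(y-x)\,y^+(y-x)}=\ip{v}{yy^+y}=\ip{v}{y}=\ip{v}{y-x}.
\]
The operator norm of $y^+$ is at most $1/\delta$, because $\rank(y)\le s$ and
$\sigma_s(y)\ge\delta$ (for $s=0$, because $y^+=0$). The Cauchy--Schwarz inequality gives (i).

(ii) Let $y\in P_S(x+v)$. Comparison with $\xbar\in S$ gives
$\|y-\xbar\|\le2\|x+v-\xbar\|<\delta$. Comparison with $x\in S$ gives, by \eqref{e:square} and
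(i),
\[
\|y-x\|^2\le2\ip{v}{y-x}\le\frac{2\|v\|}{\delta}\,\|y-x\|^2 .
\]
As $2\|v\|<\delta$, this forces $y=x$.
\end{proof}

\begin{propn}[the normal cone to $S$]\label{t:normal cone}
For every $\xbar\in S$,
\begin{equation}\label{e:N_S}
N_S(\xbar)=\set{v\in\Rmn}{\xbar^Tv=0,\ \ \xbar v^T=0,\ \ \rank(v)\le r-s}.
\end{equation}
The cone $N^P_S(\xbar)$ equals $N_S(\xbar)$ if $\rank(\xbar)=s$, and equals $\{0\}$ if
$\rank(\xbar)<s$.
\end{propn}
\begin{proof}
The conditions in \eqref{e:N_S} are preserved under limits of pairs $(\xbar,v)$. So Lemma
\ref{t:necessary} gives the inclusion $\subset$, and it also gives the last assertion.

Conversely, let $v$ satisfy these conditions. If $\rank(\xbar)=s$, Lemma
\ref{t:sufficient}(ii) yields $P_S(\xbar+tv)=\{\xbar\}$ for small $t>0$, so
$v\in N^P_S(\xbar)$. Otherwise let $p:=s-\rank(\xbar)$. The spaces
$\ker(v^T)\supset\range(\xbar)$ and $\ker(v)\supset\range(\xbar^T)$ have dimension at least $s$.
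Choose orthonormal $a_1,\dots,a_p\in\ker(v^T)$ orthogonal to $\range(\xbar)$, and orthonormal
$b_1,\dots,b_p\in\ker(v)$ orthogonal to $\range(\xbar^T)$. For $t>0$ the matrix
$x_t:=\xbar+t\sum_ia_ib_i^T$ has rank $s$ and satisfies $x_t\pperp v$. By the first case
$v\in N^P_S(x_t)$, and letting $t\to0$ gives $v\in N_S(\xbar)$.
\end{proof}

\begin{propn}[prox-regularity of $S$]\label{t:prox}
If $\rank(\xbar)=s$, then $S$ is prox-regular at $\xbar$, and \eqref{e:quadratic} holds for
$\Omega=S$ with $\rho=\delta$ and $K=1/\delta$.
\end{propn}
\begin{proof}
Let $\|z-\xbar\|<\delta/2$ and $x\in P_S(z)$. Then $\|z-x\|<\delta/2$, and $x\pperp z-x$ by
Lemma \ref{t:necessary}. Lemma \ref{t:sufficient}(ii) gives $P_S(z)=\{x\}$. Inequality
\eqref{e:quadratic} follows from Lemma \ref{t:sufficient}(i) and \eqref{e:N_S}.
\end{proof}

\begin{remark}\label{r:printed}
In \cite[Proposition 3.6]{Luke13} the two equations in \eqref{e:N_S} are replaced by
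$\ker(v)^\perp\cap\ker(\xbar)^\perp=\{0\}$. That condition is too weak: for $m=n=2$, $s=1$ and
$\xbar=e_1e_1^T$ it admits $v=e_1e_2^T$, although $\xbar^Tv\ne0$. The printed set does contain
$N_S(\xbar)$, so the test for strong regularity in \cite[Proposition 3.7]{Luke13} remains valid.
\end{remark}

\section{Algorithms with a rank constraint}\label{s:algorithms}
We now seek a point of $M\cap S$, where $M\subset\Rmn$ is closed. As in \cite{LLM09,Luke12}, a
sequence $(x^j)$ converges to $\hat x$ with \emph{R-linear rate} $\kappa$ if
$\|x^j-\hat x\|=O(\kappa^j)$.

\subsection{Inexact, extrapolated alternating projections}
The following is Algorithm 4.1 of \cite{Luke12,Luke13}. We omit the initial point $x^0\in S$,
which does not enter the iteration.

\begin{algorithm}[inexact alternating projections]\label{alg}
Fix $\gamma\ge0$ and $x^1\in M$. For $k=1,2,\dots$ choose $x^{2k}\in P_S(x^{2k-1})$. If
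$x^{2k}\in M$, put $x^{2k+1}:=x_*^{2k+1}:=x^{2k}$. Otherwise choose $x^{2k+1}\in M$ with
\begin{subequations}
\begin{gather}
\|x^{2k+1}-x^{2k}\|\le\|x^{2k}-x^{2k-1}\|,\label{e:monotone}\\
d_{N_M(x_*^{2k+1})}(\hat z^k)\le\gamma,\qquad
\hat z^k:=\frac{x^{2k}-x^{2k+1}}{\|x^{2k}-x^{2k+1}\|},\label{e:direction}
\end{gather}
\end{subequations}
where $x_*^{2k+1}$ is the first point of $M$ on the segment from $x^{2k}$ to $x^{2k+1}$.
\end{algorithm}

A step is \emph{extrapolated} if $x^{2k+1}\ne x_*^{2k+1}$.

\begin{thm}[local linear convergence]\label{t:convergence}
Let $M$ be closed, and let $M$ and $S$ have strongly regular intersection with angle
$\overline\theta$ at a point $\xbar$ of rank $s$. Fix $c\in(\cos\overline\theta,1)$ and
$0\le\gamma<\sqrt{1-c^2}$, and put
\[
\eta:=c\sqrt{1-\gamma^2}+\gamma\sqrt{1-c^2}<1,\qquad
\lambda:=\frac{\eta\sqrt{1-\gamma^2}}{c}\ge1.
\]
For $x^1$ sufficiently near $\xbar$ the following hold.
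\begin{enumerate}[(i)]
\item The iterates of Algorithm \ref{alg} converge to a point of $M\cap S$ with R-linear rate
$\sqrt\eta$.
\item The rate improves to $\eta$ if $M$ is prox-regular at $\xbar$ and
\begin{equation}\label{e:extrapolation}
\|x^{2k+1}-x^{2k}\|\le\lambda\,\|x_*^{2k+1}-x^{2k}\|\quad\text{for all }k,
\end{equation}
as is the case when no step is extrapolated.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\theta:=\arccos c$ and $\alpha:=\arcsin\gamma$. Then
$0\le\alpha<\theta<\overline\theta\le\pi/2$ and $\eta=\cos(\theta-\alpha)<1$. Also
$c=\cos((\theta-\alpha)+\alpha)\le\eta\cos\alpha$, so $\lambda\ge1$.

Fix $\varphi\in(\theta,\overline\theta)$. There is a ball $B=\Ball(\xbar,\rho)$ such that
\begin{equation}\label{e:angle}
\angle(u,-v)\ge\varphi
\end{equation}
whenever $u$ and $v$ are nonzero normals to $M$ and $S$, respectively, at points of $B$.
Otherwise a limit of unit normals would contradict the definition of $\overline\theta$. After
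shrinking $B$, inequality \eqref{e:quadratic} holds on $B$ for $S$, by Proposition \ref{t:prox},
and in case (ii) also for $M$, with a common $K$. Choose $\beta>0$ with
\[
4\beta\le(1-\eta)\rho,\qquad \cos(\varphi-\alpha)+4K\beta\le\eta,\qquad
\cos\varphi+4K\beta\le c,
\]
and let $\|x^1-\xbar\|\le\beta$.

Put $\ell_j:=\|x^{j+1}-x^j\|$. By \eqref{e:monotone} and the definition of $P_S$ we have
$\beta\ge\ell_1\ge\ell_2\ge\cdots$. If $\ell_{2k}>0$, then by \eqref{e:direction} the unit vector
$\hat z^k$ lies within distance $\sin\alpha<1$ of the closed cone $N_M(x_*^{2k+1})$. So this
cone contains a unit vector $u^k$ with $\angle(u^k,\hat z^k)\le\alpha$.

(i) We show by induction on $k\ge1$ that $\ell_{2k+1}\le\eta\ell_{2k}$. If this holds for all
smaller indices, then $\ell_{2i}\le\ell_{2i-1}\le\beta\eta^{i-1}$ for $i\le k$. Hence
$x^1,\dots,x^{2k+2}$ lie within $2\beta+2\beta/(1-\eta)\le\rho$ of $\xbar$, and by convexity of
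$B$ so does $x_*^{2k+1}$. Let $v:=x^{2k+1}-x^{2k+2}\in N_S(x^{2k+2})$. We may assume $v\ne0$, so
that $\ell_{2k}>0$. By \eqref{e:angle}, $\angle(\hat z^k,-v)\ge\varphi-\alpha$. Since
$\|x^{2k}-x^{2k+2}\|\le2\ell_{2k}$, inequality \eqref{e:quadratic} for $S$ gives
\begin{align*}
\|v\|^2&=\ip{v}{x^{2k+1}-x^{2k}}+\ip{v}{x^{2k}-x^{2k+2}}\\
&\le\bigl(\cos(\varphi-\alpha)+4K\beta\bigr)\|v\|\,\ell_{2k}\le\eta\,\|v\|\,\ell_{2k}.
\end{align*}
This completes the induction. Thus all iterates lie in $B$ and
$\sum_{i\ge j}\ell_i=O(\eta^{j/2})$. The iterates converge with rate $\sqrt\eta$, and the limit
belongs to both closed sets.

(ii) Suppose $\ell_{2k}>0$. We have $x^{2k-1}-x^{2k}\in N_S(x^{2k})$ and
$\|x^{2k-1}-x_*^{2k+1}\|\le2\ell_{2k-1}$. So \eqref{e:angle}, together with \eqref{e:quadratic}
for $M$, gives
\begin{align*}
\|x^{2k}-x_*^{2k+1}\|\cos\alpha
&\le\ip{u^k}{x^{2k}-x^{2k-1}}+\ip{u^k}{x^{2k-1}-x_*^{2k+1}}\\
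&\le(\cos\varphi+4K\beta)\,\ell_{2k-1}\le c\,\ell_{2k-1}.
\end{align*}
By \eqref{e:extrapolation}, $\ell_{2k}\le\eta\ell_{2k-1}$, and this is trivial if $\ell_{2k}=0$.
Together with (i) we obtain $\ell_{j+1}\le\eta\ell_j$ for all $j$, hence the rate $\eta$.
\end{proof}

\begin{remark}\label{r:manifold}
Condition \eqref{e:extrapolation} is automatic if $M$ is prox-regular at $\xbar$ and its normal
cones near $\xbar$ are subspaces. This covers $C^2$ manifolds, and hence affine sets and Fourier
magnitude constraints. Indeed, for $B$ small enough, $-u^k$ is also normal to $M$ at
$x_*^{2k+1}$. With $e:=\|x^{2k+1}-x_*^{2k+1}\|\le\beta$, inequality \eqref{e:quadratic} gives
$e\cos\alpha\le Ke^2$. Since $K\beta\le c<\cos\alpha$, we conclude that $e=0$.
\end{remark}

\begin{remark}
Apart from closedness, the proof uses only property \eqref{e:quadratic} of $S$. It therefore
applies to the product space formulation of approximate steepest descent in
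\cite[Section 4.2]{Luke13}, with the diagonal of $\Rmn\times\Rmn$ in place of $S$ and
$S\times M$ in place of $M$.
\end{remark}

\subsection{Unrestricted extrapolation}
In \cite[Theorem 4.2]{Luke13} the rate $\eta$ is asserted without \eqref{e:extrapolation}. The
underlying argument \cite[Lemma 4.3]{Luke12} exchanges the roles of the two sets, but an
extrapolated step need not end at a point where it is nearly normal to $M$. The assertion fails
even for a convex polyhedron.

\begin{example}\label{x:counter}
Let $q:=0.9$ and $\gamma:=\sqrt{0.895}$. Since $\eta\to\gamma$ as $c\to0$, we can fix $c>0$ with
$\gamma<\sqrt{1-c^2}$ and $\eta^2<q$. Take $m=n=4$, $s=3$, $\xbar:=\diag(1,1,1,0)$ and, for a
small $\epsilon>0$,
\[
M:=\set{x\in\Rbb^{4\times4}}{x_{ii}\le1+\epsilon x_{44}\ \text{ for }i=1,2,3}.
\]
The normals to $M$ at $\xbar$ are the matrices
$\diag(\mu_1,\mu_2,\mu_3,-\epsilon\sum_i\mu_i)$ with $\mu_i\ge0$, and
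$N_S(\xbar)=\Rbb\,e_4e_4^T$. Hence $\cbar\le\sqrt3\,\epsilon<c$ for small $\epsilon$.

Let $\xi:=(\epsilon,-1,-2)$, and let $R(\xi_1,\xi_2,\xi_3):=(\xi_3,\xi_1,\xi_2)$ be the cyclic
shift. For small $t>0$ and $k\ge0$ put
\[
x^{2k}:=\xbar+tq^k\diag(R^k\xi,\,0)\in S,\qquad
x^{2k+1}:=\xbar+tq^k\diag(qR^{k+1}\xi,\,5)\in M.
\]
We check that this is a run of Algorithm \ref{alg}. First,
$x^{2k+1}-x^{2k+2}=5tq^ke_4e_4^T$, so $P_S(x^{2k+1})=\{x^{2k+2}\}$ by Lemma
\ref{t:sufficient}(ii). Next, up to the shift $R^k$ of the first three entries,
\[
x^{2k}-x^{2k+1}=tq^kw,\qquad w:=\diag(1.8+\epsilon,\ -1-0.9\epsilon,\ -1.1,\ -5),
\]
and $\|w\|^2\to30.45$ as $\epsilon\to0$. Condition \eqref{e:monotone} reads $q\|w\|\le5$. It
holds for small $\epsilon$ because $0.81\cdot30.45<25$.

The point $x^{2k}$ violates exactly one of the inequalities defining $M$, and the other two hold
along the whole segment to $x^{2k+1}$. The violated inequality is therefore active at
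$x_*^{2k+1}$. Up to the same shift, $\diag(1,0,0,-\epsilon)$ is normal to $M$ there. As
$\epsilon\to0$, the squared distance from $w/\|w\|$ to the ray through this normal tends to
\[
1-\frac{1.8^2}{30.45}<0.894<\gamma^2 .
\]
So \eqref{e:direction} also holds for small $\epsilon$, independently of $k$ and $t$.

As $t\to0$ these runs start arbitrarily near $\xbar$. They converge to $\xbar$, but
$\|x^{2k}-\xbar\|=t\|\xi\|q^k$ is not $O(\eta^{2k})$.
\end{example}

\section{Conclusion}
The linear subspaces contained in $S$ give the necessary conditions for normality, and the
identity \eqref{e:identity} makes them sufficient. The same identity yields prox-regularity and
the only estimate on $S$ that the convergence proof needs. Inexact alternating projections
converge locally with rate $\sqrt\eta$ under any extrapolation the algorithm allows. The rate
$\eta$ for two prox-regular sets requires some restriction on the extrapolation. We have not
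determined the largest constant that can replace $\lambda$ in \eqref{e:extrapolation}.

\begin{thebibliography}{10}

\bibitem{HLU19}
S.~Hosseini, D.~R. Luke, and A.~Uschmajew.
\newblock Tangent and normal cones for low-rank matrices.
\newblock In {\em Nonsmooth Optimization and Its Applications}, pages 45--53. Birkh\"auser,
2019. Also INS Preprint 1715, Bonn, 2017.

\bibitem{LLM09}
A.~S. Lewis, D.~R. Luke, and J.~Malick.
\newblock Local linear convergence for alternating and averaged nonconvex projections.
\newblock {\em Found. Comput. Math.}, 9(4):485--513, 2009.

\bibitem{LewisMalick08}
A.~S. Lewis and J.~Malick.
\newblock Alternating projections on manifolds.
\newblock {\em Math. Oper. Res.}, 33:216--234, 2008.

\bibitem{Luke12}
D.~R. Luke.
\newblock Local linear convergence of approximate projections onto regularized sets.
\newblock {\em Nonlinear Anal.}, 75:1531--1546, 2012. Numbering as in arXiv:1108.2243.

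\bibitem{Luke13}
D.~R. Luke.
\newblock Prox-regularity of rank constraint sets and implications for algorithms.
\newblock {\em J. Math. Imaging Vision}, 47(3):231--238, 2013. Numbering as in arXiv:1112.0526.

\bibitem{OMAU25}
G.~Olikier, P.~Mlinari\'c, P.-A. Absil, and A.~Uschmajew.
\newblock The tangent cone to the real determinantal variety: various expressions and a proof.
\newblock arXiv:2504.11382, 2025.

\bibitem{PRT00}
R.~A. Poliquin, R.~T. Rockafellar, and L.~Thibault.
\newblock Local differentiability of distance functions.
\newblock {\em Trans. Amer. Math. Soc.}, 352(11):5231--5249, 2000.

\bibitem{VA}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer-Verlag, Berlin, 1998.

\bibitem{SU15}
R.~Schneider and A.~Uschmajew.
\newblock Convergence results for projected line-search methods on varieties of low-rank
matrices via {\L}ojasiewicz inequality.
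\newblock {\em SIAM J. Optim.}, 25(1):622--646, 2015.

\bibitem{WCCL16}
K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung.
\newblock Guarantees of {R}iemannian optimization for low rank matrix recovery.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 37(3):1198--1222, 2016. arXiv:1511.01562.

\end{thebibliography}

\end{document}
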